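# Orthogonal NMF with an Unbounded Number of Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Asteris, Papailiopoulos and Dimakis showed that Orthogonal Nonnegative Matrix Factorization (ONMF) can be solved up to additive error $\epsilon\|M\|_F^2$ in polynomial time when the number $k$ of components is constant. We determine the cost of this guarantee when $k$ is part of the input. A randomized polynomial-time algorithm attains it with $k(\ln\frac1{4\epsilon}+o(1))$ components, where $o(1)$ vanishes as $\epsilon\to0$. Attaining it with $\beta k$ components is NP-hard for every fixed $1\le\beta<\ln\frac1{4\epsilon}$.

With exactly $k$ components, it is NP-hard to obtain additive error below $\frac1{4e}\|M\|_F^2$, or an approximation ratio below $1+1/e$. The same instances show that Euclidean $k$-means is NP-hard to approximate within any factor below $1+1/e$, a bound previously derived from the Johnson Coverage Hypothesis.

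## 1 Introduction

**Orthogonal NMF** Let $\mathcal W_k$ be the set of nonnegative matrices with $m$ rows and at most $k$ orthonormal columns. For a nonnegative $m\times n$ matrix $M\ne0$, the ONMF problem [2] is
$$\mathcal E_k=\min_{W\in\mathcal W_k,\ H\ge0}\|M-WH^\top\|_F^2 .$$
Asteris, Papailiopoulos and Dimakis [1] achieve error $\mathcal E_k+\epsilon\|M\|_F^2$ on every input by examining about $(1/\epsilon)^{k^2/\epsilon}$ candidates. In clustering and topic modeling, however, $k$ grows with the data. We ask what can then be guaranteed in polynomial time.

**Nonnegative PCA** For a given $W$, the best second factor is $H=M^\top W$. Hence $\mathcal E_k=(1-c_k)\|M\|_F^2$, where
$$c_k=\max_{W\in\mathcal W_k}\|M^\top W\|_F^2\big/\|M\|_F^2$$
is the *explained fraction*. For matrices of arbitrary signs, this maximization is Nonnegative PCA (NNPCA) [3].

**Our Contributions** We allow an algorithm $\beta k$ components, for a constant $\beta\ge1$, and compare it with the best solution that uses $k$. For each fixed explained fraction $c\in(0,1)$, the unavoidable loss turns out to be asymptotic to $e^{-\beta}c(1-c)$ as $\beta$ grows.

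**Theorem 1.** (Algorithm) *There is an absolute constant $C_0$ with the following property. For fixed $\beta\ge1$ and $\delta>0$, a randomized polynomial-time algorithm takes any real $M\neq 0$ and any $k$, and outputs $W\in\mathcal W_{\beta k}$ such that, with probability at least $2/3$,*
$$\frac{\|M^\top W\|_F^2}{\|M\|_F^2}\ \ge\ c_k-e^{-\beta}\min\left\{c_k,\ c_k(1-c_k)+C_0\beta^{-1/13}\right\}-\delta .$$

**Theorem 2.** (Hardness) *Fix a rational $c\in(0,1)$, $\beta\ge1$ and $\delta>0$. Given a 0/1 matrix $M$ and an integer $k$, it is NP-hard to distinguish*
$$c_k\ge c\qquad\text{from}\qquad c_{\beta k}\le c-e^{-\beta}c(1-c)+\delta .$$

These give three thresholds. Below, "achievable" means in randomized polynomial time for fixed parameters, and the negative statements assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

**Corollary 1.** *For ONMF with $\beta k$ components, $\beta\ge1$, and $\epsilon\in(0,1)$:*

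1. *Error $\mathcal E_k+\epsilon\|M\|_F^2$ is achievable with $\beta=\ln\frac1{4\epsilon}+o(1)$ as $\epsilon\to0$. It is not achievable with $\beta<\ln\frac1{4\epsilon}$.*
2. *Error $(1+\epsilon)\mathcal E_k$ is achievable with $\beta=\ln\frac1\epsilon+O(1)$. It is not achievable with $\beta<\ln\frac1\epsilon$.*
3. *The largest $\rho$ for which explained fraction $\rho c_k-\epsilon$ is achievable for every $\epsilon$ is $\rho=1-e^{-\beta}$.*

**Corollary 2.** *ONMF and Euclidean $k$-means, with $k$ and the dimension part of the input, are NP-hard to approximate within any constant factor below $1+1/e$. If $\beta k$ components or centers are allowed, the same holds below $1+e^{-\beta}$.*

**Related Work** Charikar and Hu [4] gave a constant-factor approximation of $\mathcal E_k$ for arbitrary $k$. Bhaskara et al. [5] obtain ratio $1+\epsilon$ in time exponential in $k$. For $k$-means, Makarychev et al. [6] round a linear program to $\beta k$ centers, with a ratio that tends to one exponentially fast in $\beta$.

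The first term of the minimum in Theorem 1 comes from standard ideas: sampled centroids [8] and coverage bounds for facility location [7]. The second term, which matches Theorem 2 asymptotically, needs a new rounding procedure.

For Euclidean $k$-means, the strongest earlier lower bounds we know are $1.06$ under $\mathrm P\ne\mathrm{NP}$ [10] and $1.07$ from Unique Games [9]. Cohen-Addad, Karthik and Lee [10] obtained $1+1/e\approx1.367$ from their Johnson Coverage Hypothesis. It asserts that covering $d$-sets by $(d-1)$-subsets has a hardness gap tending to $1-1/e$ as $d$ grows. The idea of passing through such a covering problem is theirs. Lemma 4 below proves the version of their hypothesis in which the $d$-sets may repeat.

Our reduction starts from Feige's coverage instances [11]. It uses the discrepancy method of Babai, Nisan and Szegedy [13], and a replacement argument modeled on the transference method of [14, 15].

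## 2 Algorithms and Guarantees

### 2.1 Overview

Discard the zero rows of $M$. Let $x_i$ be row $i$ scaled to unit length, and let $\mu_i$ be its share of $\|M\|_F^2$. For a set $U$ of unit vectors, put
$$\operatorname{val}(U)=\sum_i\mu_i\max_{u\in U}\langle x_i,u\rangle_+^2 .$$
As in [1], we search for directions and recover $W$ from them.

**Lemma 1.** *We have $c_k=\max_{|U|\le k}\operatorname{val}(U)$. From any $U$ one can efficiently compute $W\in\mathcal W_{|U|}$ with explained fraction at least $\operatorname{val}(U)$.*

*Proof.* (See Appendix A.1.) □

We compute a fractional solution and sample $\beta k$ directions from it. Each row is then left unserved with probability about $e^{-\beta}$. If a cluster has average value $v$, two of its members have average value at least $v^2$ on each other. So an unserved row can fall back on another row, which reduces its average loss from $v$ to $v(1-v)$. The difficulty is to provide these fallback directions while spending only a vanishing multiple of $k$ on them.

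### 2.2 Main Results

**Fractional clusterings** A *cluster* $C$ is a possibly empty set of rows together with a unit vector $u_C$. A *fractional clustering* is a list of clusters with weights $y_C\ge0$ such that
$$\sum_Cy_C=k,\qquad\sum_{C\ni i}y_C=1\quad\text{for every row } i .$$
Its value is $\hat c=\sum_i\mu_iv_i$, where $v_i=\sum_{C\ni i}y_C\langle x_i,u_C\rangle_+^2$.

**Lemma 2.** *For each fixed integer $t\ge1$, a fractional clustering with $\hat c\ge c_k-(1-c_k)/t$ can be computed in polynomial time.*

*Proof.* (See Appendix A.2.) □

Square roots are computed to polynomially many bits, and we suppress the resulting errors.

**Rounding** Section 3 describes the procedure behind the next lemma.

**Lemma 3.** *If $\beta$ exceeds an absolute constant, Algorithm 1 turns a fractional clustering into a set $U$ of at most $\beta k$ directions with*
$$\mathbb E\operatorname{val}(U)\ge\hat c-e^{-\beta}\left(\hat c(1-\hat c)+O(\beta^{-1/13})\right)-O_\beta(k^{-1/2}).$$

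*Proof.* (See Appendix A.3.) □

Theorem 1 follows from Lemmas 1–3 (Appendix A.4).

## 3 The Rounding Algorithm

Write $\mathcal N_i$ for the family of clusters containing row $i$, and set $\eta=\beta^{-1/13}$. Given a set $R$ of rows, let $\alpha(C)=\mu(C\cap R)$. For $j\in R$ define
$$\rho_j=\sum_{C\ni j}\frac{y_C}{\alpha(C)},\qquad r_j=\mu_j\rho_j,\qquad w_j(C)=\min\left\{\frac1\eta,\frac1{\rho_j\alpha(C)}\right\}\ \text{ for } C\ni j,$$
and $w_j(C)=0$ otherwise. For a family $\mathcal A$ of clusters, let $\pi_j(\mathcal A)=\sum_{C\in\mathcal A}y_Cw_j(C)$. The definitions give
$$\sum_{j\in R}r_j\le k,\qquad\pi_j(\mathcal A)\le1,\qquad\sum_{j\in R}r_jw_j(C)\le1.\tag{1}$$

The quantity
$$\Delta_i=\sum_{j\in R}r_j\,\pi_j(\mathcal N_i)^2$$
measures how much the clusters containing $i$ overlap. When $\Delta_i$ is small, a sparse sample of rows contains a fallback for $i$. When it is large, we can correlate the choice of clusters so that $i$ is missed with probability far below $e^{-\beta}$.

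---
**Algorithm 1** `Round`

**input** a fractional clustering, $\beta$

1. Set $b\leftarrow\beta-3\eta$, $R\leftarrow[m]$, and let $J$ be an empty list.
2. Compute $r_j,w_j,\Delta_i$ for the current $R$. For each $j\in R$, append $\mathrm{Poisson}(\eta^{-5}r_j)$ copies of $w_j$ to $J$.
3. Set $Z\leftarrow\{i\in R:\Delta_i>\eta^4\}$. If $\mu(Z)>\eta$, set $R\leftarrow R\setminus Z$ and return to step 2.
4. For each $w\in J$ select at most one cluster, choosing $C$ with probability $y_Cw(C)$.
5. Let $Y(C)=\sum_{w\in J}w(C)$. Select each $C$ a further $\mathrm{Poisson}\big(y_C(b-Y(C))_+\big)$ times.
6. Select each row $j\in R$ with probability $1-e^{-\eta r_j}$.

**output** the directions $u_C$ and $x_j$ of all selections. If there are more than $\beta k$, keep a uniformly random $\lfloor\beta k\rfloor$ of them.

---

Every draw uses fresh randomness.

## 4 The Hardness Reduction

A *line* of the grid $\Omega^d$ is obtained by fixing all coordinates but one. The free coordinate is its *direction*. We first show that covering grid points by lines is as hard as general coverage.

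**Lemma 4.** *Fix $\beta\ge1$ and $\delta\in(0,1)$. There is a constant $d$ for which the following is NP-hard. The input is a set $\Omega$, an integer $k$, and a multiset $X\subseteq\Omega^d$ in which no point has relative frequency above $\delta^4/(\beta dk)$. The task is to distinguish:*

- *(Yes) Some $k$ lines cover $X$.*
- *(No) For all line weights $a(\ell)\in[0,1]$ with $\sum_\ell a(\ell)\le\beta k$,*
$$\mathbb E_{x\in X}\max_{\ell\ni x}a(\ell)\le1-e^{-\beta}+\delta .$$

*Proof.* (See Appendix A.5.) □

We take a hard hitting-set instance and label the lines pseudorandomly, using its symbols and many dummy labels. A point is kept when the labels of its lines include a set that must be hit. The main step shows that a solution gains nothing by adapting to the placement of the labels.

To obtain a matrix, take orthonormal vectors $e_*$ and $(e_\omega)_{\omega\in\Omega}$, and put
$$\phi(x)=\bigotimes_{j=1}^d\left(\sqrt c\,e_*+\sqrt{1-c}\,e_{x_j}\right).$$
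For a line $\ell$ of direction $j$, define $\psi_\ell$ by taking any $x\in\ell$ and replacing the $j$th factor with $e_*$. Then $\langle\psi_\ell,\phi(x)\rangle^2=c$ for all $x\in\ell$. The next lemma says that an arbitrary direction is no better than a mixture of lines.

**Lemma 5.** *For every unit vector $u$ and $\delta\in(0,1)$, there are weights $a_u(\ell)\ge0$ with $\sum_\ell a_u(\ell)\le1$ such that all but $9d/\delta^3$ points $x\in\Omega^d$ satisfy*
$$\langle u,\phi(x)\rangle^2\le c^2+c(1-c)\max_{\ell\ni x}a_u(\ell)+\delta .$$

*Proof.* (See Appendix A.6.) □

Theorem 2 and the corollaries are derived in Appendix A.7.

## 5 Conclusions

Unless $\mathrm P=\mathrm{NP}$, the additive scheme of [1] cannot be made polynomial in $k$ while keeping $k$ components. Its guarantee can be recovered with more components, and we have identified their number up to $o(k)$ as $\epsilon\to0$.

Some gaps remain. With exactly $k$ components, we place the best additive error between $1/(4e)$ and $1/e$, and we do not determine the best ratio for $\mathcal E_k$. The exponent of our running time also grows with the required accuracy.

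# Supplemental Material

## A Proofs

### A.1 Proof of Lemma 1

Let $M_i$ be row $i$. The columns of any $W\in\mathcal W_k$ have disjoint supports. For a column $w$ and a unit vector $u$ parallel to $M^\top w$, Cauchy–Schwarz gives
$$\|M^\top w\|^2=\Big(\sum_iw_i\langle M_i,u\rangle\Big)^2\le\sum_{i:\,w_i>0}\langle M_i,u\rangle_+^2 .$$
Summing over columns gives $c_k\le\max\operatorname{val}(U)$.

Conversely, assign each row to its best $u\in U$. Let $a_u$ have entries $\langle M_i,u\rangle_+$ on the rows assigned to $u$, and zero elsewhere. For $a_u\ne0$, put $w_u=a_u/\|a_u\|$. These vectors are nonnegative and orthonormal, and $\|M^\top w_u\|\ge\langle M^\top w_u,u\rangle=\|a_u\|$. Squaring and summing finishes the proof. □

### A.2 Proof of Lemma 2

The *candidates* are the normalized nonzero sums $x_{i_1}+\dots+x_{i_t}$, with repetition allowed. There are at most $m^t$ of them.

Take a direction $u$ of an optimal solution, and let $S$ be the rows assigned to it with $a_i=\langle x_i,u\rangle>0$. We may assume $S\neq\emptyset$. Put $V=\sum_S\mu_ia_i^2$ and $A=\sum_S\mu_ia_i$, so that $A^2\le V\mu(S)$.

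Sample $t$ rows independently with probabilities $\mu_ia_i/A$. Let $\xi$ be $A/V$ times the average of their vectors $x_i$. Its mean $\bar\xi=V^{-1}\sum_S\mu_ia_ix_i$ satisfies $\langle\bar\xi,u\rangle=1$. Thus $\|\bar\xi\|\ge1$ and
$$\mathbb E\|\xi-\bar\xi\|^2\le\frac{A^2/V^2-1}{t}\le\frac{\mu(S)-V}{tV}.$$
For $\xi\ne0$, Cauchy–Schwarz gives
$$\sum_S\mu_i\frac{\langle x_i,\xi\rangle_+^2}{\|\xi\|^2}\ \ge\ V\frac{\langle\bar\xi,\xi\rangle_+^2}{\|\xi\|^2}\ \ge\ V\left(\|\bar\xi\|^2-\|\xi-\bar\xi\|^2\right).$$
The right side is zero when $\xi=0$. Hence some candidate has value at least $V-(\mu(S)-V)/t$ on $S$. Summing over $u$, some $k$ candidates have value at least $c_k-(1-c_k)/t$.

Now solve the following linear program over the candidates:
$$\max\sum_{i,u}\mu_iz_{iu}\langle x_i,u\rangle_+^2\quad\text{subject to}\quad\sum_uy_u=k,\quad\sum_uz_{iu}=1,\quad0\le z_{iu}\le y_u .$$
As $s$ runs over $[0,y_u]$, the set $\{i:z_{iu}>s\}$ takes at most $m+1$ values. Make each one a cluster with direction $u$, weighted by the length of its interval. This is a fractional clustering whose value equals the optimum of the program. □

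### A.3 Proof of Lemma 3

Take $\beta$ large enough that $b\ge3\beta/4$ and $\eta^{-5}\le b$. Step 2 runs at most $2/\eta$ times, and the successive sets $R$ and $Z$ are deterministic.

**Number of directions.** By (1), $\mathbb EY(C)\le2\eta^{-6}$. Since $w_j\le1/\eta$, also $\operatorname{Var}Y(C)\le2\eta^{-7}$. Therefore
$$\mathbb E(Y(C)-b)_+\le\frac{\mathbb EY(C)^2}{4b}\le\frac{6\eta^{-12}}{3\beta}=2\eta .$$
Given $J$, the number of selections in steps 4–5 has mean $G=\sum_Cy_C\max\{Y(C),b\}$ and variance at most $G$. Step 6 adds at most $\eta k$ in mean and in variance. So the expected total is at most $(b+3\eta)k=\beta k$.

Adding one entry to $J$ changes $G$ by at most one. The Poincaré inequality for independent Poisson variables then gives $\operatorname{Var}G\le\mathbb E|J|=O_\beta(k)$. The expected excess over $\lfloor\beta k\rfloor$ is thus $O_\beta(\sqrt k)$, and the final thinning loses $O_\beta(k^{-1/2})$ in expected value. We ignore the thinning from now on.

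**Missing a family.** Let $\mathcal A$ be a family of clusters of total weight $a$. For $w\in J$, write $p_w=\sum_{C\in\mathcal A}y_Cw(C)$. Given $J$, the probability that no cluster of $\mathcal A$ is selected is at most
$$e^{-ba}\prod_{w\in J}(1-p_w)e^{p_w}\ \le\ e^{-ba}\prod_{w\in J}(1-p_w^2/2).$$
Keep only the factors from one execution of step 2, and average over its Poisson variables. With $r_j$ and $\pi_j$ taken from that execution,
$$\Pr[\mathcal A\text{ is missed}]\le\exp\Big(-ba-\tfrac12\eta^{-5}\sum_jr_j\pi_j(\mathcal A)^2\Big).\tag{2}$$

Fix a row $i$ and $\theta\in[0,1]$. Let $\mathcal A=\{C\ni i:\langle x_i,u_C\rangle_+^2>\theta\}$, with weight $a\le1$. Let $q$ be the probability that no selected direction gives row $i$ a value above $\theta$. The expected loss of row $i$ relative to $v_i$ is
$$\int_0^1(a-1+q)\,d\theta .$$

**Rows in some $Z$, including the last one.** The convex function $a-1+e^{-ba}$ is nonpositive at $a=0$ and at $a=1-1/b$. So the integrand is nonpositive when $a\le1-1/b$.

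Otherwise, use the execution in which $i\in Z$. By (1),
$$\sum_jr_j\pi_j(\mathcal A)^2\ge\Delta_i-2\sum_jr_j\pi_j(\mathcal N_i\setminus\mathcal A)\ge\eta^4-2/b .$$
By (2), the integrand is at most $q\le e^{2-b-1/(2\eta)}$. Each such row therefore loses $O(\eta)e^{-b}$.

**The remaining rows.** From now on $R$ and $Z$ are the final sets. For $i,j\in R$ put
$$P_{ij}=r_j\pi_j(\mathcal N_i),\qquad f_i=\sum_{j\in R}P_{ij}\langle x_i,x_j\rangle_+^2 .$$
By (1), $\sum_jP_{ij}\le1$, so $f_i\le1$.

Let $i\in R\setminus Z$, let $B=\{j\in R:\langle x_i,x_j\rangle_+^2>\theta\}$, and let $p=\sum_{j\in B}P_{ij}$. Cauchy–Schwarz gives $p^2\le\eta^4\sum_{j\in B}r_j$. Step 6 therefore selects a row of $B$ with probability
$$h\ge1-e^{-p^2/\eta^3}\ge p-\eta .$$
The last inequality is trivial for $p\le\eta$, and otherwise follows from $e^{-1/\eta}\le\eta$.

Step 6 is independent of steps 4–5. By (2) and convexity, $q\le(1-a+ae^{-b})(1-h)$. Hence
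$$a-1+q\le-(1-a)h+ae^{-b}(1-h)\le e^{-b}(a-h).$$
Integrating over $\theta$, row $i$ loses at most $e^{-b}(v_i-f_i+\eta)$.

**Summing the losses.** Let $x,x'$ be independent copies of a random unit vector. For a unit vector $u$, put $s=\langle x,u\rangle_+$, $s'=\langle x',u\rangle_+$ and $v=\mathbb Es^2$. Then
$$v^2=\langle\mathbb E\,sx,u\rangle^2\le\mathbb E\,ss'\langle x,x'\rangle\le v\left(\mathbb E\langle x,x'\rangle_+^2\right)^{1/2},$$
so that
$$\mathbb E\langle x,x'\rangle_+^2\ge v^2.\tag{3}$$

Without the cap $1/\eta$ in $w_j$, the number $P_{ij}$ would equal $P^0_{ij}=\sum_{C\ni i,j}y_C\mu_j/\alpha(C)$. By Markov's inequality, the clusters $C\ni j$ on which the cap takes effect have total weight at most $\eta$. Hence $\sum_{i,j\in R}\mu_i(P^0_{ij}-P_{ij})\le\eta$.

Let $v(C)$ be the $\mu$-average of $\langle x_i,u_C\rangle_+^2$ over $C\cap R$. Applying (3) inside each $C\cap R$ gives
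$$\sum_{i\in R}\mu_i(v_i-f_i)\le\sum_Cy_C\,\alpha(C)\,v(C)(1-v(C))+\eta\le\hat c(1-\hat c)+\eta .$$
For the last step, add the analogous nonnegative terms for the sets $C\setminus R$. The weights then sum to one and the values have mean $\hat c$, so Jensen's inequality applies.

Removing $Z$ from the sum raises it by at most $\mu(Z)\le\eta$. The total loss is thus at most $e^{-b}(\hat c(1-\hat c)+O(\eta))$. Finally, $e^{-b}=e^{-\beta}(1+O(\eta))$. □

### A.4 Proof of Theorem 1

Choose $t$ large in terms of $\delta$. If $k$ is below a constant depending on $\beta$ and $\delta$, try all $k$-tuples of candidates from Appendix A.2. Otherwise compute a fractional clustering and round it in two ways.

First, draw $K=\lfloor\beta k\rfloor$ clusters independently with probabilities $y_C/k$. Row $i$ lies in one of them with probability at least $1-e^{-K/k}$. The first such cluster gives it expected value $v_i$. The expected total is at least $(1-e^{-\beta})\hat c-O(1/k)$.

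Second, run Algorithm 1 if $\beta$ is large enough for Lemma 3. For smaller $\beta$, choose $C_0$ so that the minimum in the theorem equals $c_k$.

Both guarantees are increasing and 2-Lipschitz in $\hat c$, so replacing $\hat c$ by $c_k$ costs at most $2/t$. A random variable in $[0,1]$ is at least its mean minus $\delta/2$ with probability at least $\delta/2$. Keep the best of $O(1/\delta)$ runs and apply Lemma 1. □

### A.5 Proof of Lemma 4

We prove the No case with $O(\delta)$ in place of $\delta$, where the constant is absolute. This suffices.

**Construction.** Take an instance $(\mathcal S,\mathcal T,\kappa)$ from Lemma 6, with sets of size at most $D$. Fix an integer $d\ge\max\{3,D^2/\delta\}$, so $d>D$. Let $Q$ be the least power of two exceeding both $|\mathcal S|$ and $\beta d\kappa/\delta$. Identify $\mathcal S$ with a set of nonzero elements of $\mathbb F_Q$.

Let $\Omega=\mathbb F_N$ with $N=Q^s$. Call a quantity *negligible* if it is at most $LQ^LN^{-1/L}$ for some $L$ depending only on $\beta$ and $\delta$. A large constant $s$, chosen last, makes all such quantities as small as required.

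Let $\ell_j(x)$ be the line of direction $j$ through $x$. With $\operatorname{Tr}:\mathbb F_N\to\mathbb F_Q$ the trace, define labels and their normalized indicators by
$$\lambda(\ell_j(x))=\operatorname{Tr}\prod_{i\ne j}x_i,\qquad\nu_\sigma(\ell)=Q\cdot\mathbf 1[\lambda(\ell)=\sigma].$$
Choose $T\in\mathcal T$ uniformly, and then a uniform injection $\tau:T\to[d]$. Put
$$\omega(x)=\mathbb E_{T,\tau}\prod_{\sigma\in T}\nu_\sigma(\ell_{\tau(\sigma)}(x)).$$
The multiset $X$ contains $d!\,|\mathcal T|\,\omega(x)$ copies of $x$, which is an integer of polynomial size. Set
$$k=d\kappa(N-1)^{d-2}N/Q\ \le\ d\kappa N^{d-1}/Q .$$

Below, expectations over $x$ are uniform on $\Omega^d$. Each $\tau$ leaves some direction unused. Averaging along that direction and using Lemma 7(b) shows that $|\mathbb E_x\omega-1|$ is negligible. Since $\omega\le Q^D$, the largest relative frequency in $X$, multiplied by $k$, is negligible too. This gives the frequency condition.

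**Yes case.** Take all lines whose label belongs to the hitting set. By Lemma 7(a) there are exactly $k$ of them. They cover every $x$ with $\omega(x)>0$.

**No case.** Let $a$ be line weights with sum at most $\beta k$. For all $T,\tau,x$,
$$\max_{\ell\ni x}a(\ell)\le1-\prod_{\sigma\in T}\big(1-a(\ell_{\tau(\sigma)}(x))\big)+\sum_{j\notin\tau(T)}a(\ell_j(x)).\tag{4}$$
Multiply by $\prod_{\sigma\in T}\nu_\sigma(\ell_{\tau(\sigma)}(x))$ and take expectations. In the $j$th term of the last sum, average over $x_j$ first. By Lemma 7(b), that sum contributes at most $\beta k/N^{d-1}\le\delta$, plus a negligible amount.

For a family $g=(g_{j,\sigma})_{j\in[d],\sigma\in\mathcal S}$, where $g_{j,\sigma}$ is a function on the lines of direction $j$, define
$$\mathcal U(g)=\mathbb E_{T,\tau,x}\prod_{\sigma\in T}g_{\tau(\sigma),\sigma}(\ell_{\tau(\sigma)}(x)),\qquad\mathcal C(g)=\frac1{d\kappa}\sum_{j,\sigma}(1-\mathbb E\,g_{j,\sigma}),$$
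and $\mathcal L(g)=\mathcal U(g)+e^{-\beta}\mathcal C(g)$.

Take $g^0_{j,\sigma}=\nu_\sigma\cdot(1-a)$. By Lemma 7(a) and $\sum_\sigma\nu_\sigma\le Q$, we have $\mathcal C(g^0)\le\beta$ up to a negligible term. By (4), it suffices to show $\mathcal U(g^0)\ge e^{-\beta}-O(\delta)$. This will follow from
$$\mathcal L(g^0)\ge e^{-\beta}(1+\beta)-O(\delta).\tag{5}$$

*Step 1: (5) holds for every family $g$ with values in $[0,1]$.* For fixed $x$, put
$$b_\sigma=1-\frac1d\sum_jg_{j,\sigma}(\ell_j(x)),\qquad\gamma(x)=\frac1\kappa\sum_\sigma b_\sigma .$$
A uniform injection and a uniform map $T\to[d]$ differ in total variation by at most $D^2/d\le\delta$. Lemma 6 therefore gives $\mathcal U(g)\ge\mathbb E_xe^{-\gamma(x)}-2\delta$. Also $\mathcal C(g)=\mathbb E_x\gamma(x)$. The tangent inequality $e^{-\gamma}+e^{-\beta}\gamma\ge e^{-\beta}(1+\beta)$ finishes this step.

*Step 2: $g^0$ can be replaced by such a family while raising $\mathcal L$ by $O(\delta)$.* We treat the directions one at a time. Throughout, each $g_{i,\sigma}$ is nonnegative and is bounded either by $\nu_\sigma$ or by $1$.

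Consider direction $j$. Since $\tau$ is injective, $\mathcal L$ is affine in $(g_{j,\sigma})_\sigma$:
$$\mathcal L=\text{const}+\sum_\sigma\mathbb E_\ell\Big[g_{j,\sigma}(\ell)\Big(p_\sigma F_\sigma(\ell)-\frac{e^{-\beta}}{d\kappa}\Big)\Big].$$
Here $\ell$ is a uniform line of direction $j$, and $p_\sigma=\Pr[\sigma\in T,\ \tau(\sigma)=j]$, so $\sum_\sigma p_\sigma\le1$. The function $F_\sigma$ is
$$F_\sigma(\ell)=\mathbb E\Big[\prod_{\sigma'\in T\setminus\{\sigma\}}g_{\tau(\sigma'),\sigma'}(\ell_{\tau(\sigma')}(x))\ \Big|\ \sigma\in T,\ \tau(\sigma)=j,\ x\in\ell\Big],$$
with $F_\sigma=0$ if $p_\sigma=0$. It has two properties.

- We always have $0\le F_\sigma\le Q^D$. On generic lines, Lemma 7(b) gives $F_\sigma\le1$.
- For each fixed integer $r\ge0$, $|\mathbb E(\nu_\sigma-1)F_\sigma^r|$ is negligible. To see this, expand the power using $r$ independent copies of $(T,\tau,x_j)$. Once these are fixed, each factor is at most $Q$ and ignores one of the fixed coordinates of $\ell$. Group the factors by that coordinate and apply Lemma 7(c).

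Let $\Phi_\sigma(z)=\min\{0,\ p_\sigma z-e^{-\beta}/(d\kappa)\}$. Since $0\le g_{j,\sigma}\le\nu_\sigma$, the current $\sigma$th summand is at least $\mathbb E\,\nu_\sigma\Phi_\sigma(F_\sigma)$. Replace $g_{j,\sigma}$ by the indicator of $\Phi_\sigma(F_\sigma)<0$. The summand becomes $\mathbb E\,\Phi_\sigma(F_\sigma)$. So $\mathcal L$ rises by at most
$$\sum_\sigma\big|\mathbb E\,(\nu_\sigma-1)\Phi_\sigma(F_\sigma)\big|.\tag{6}$$

Write $\Phi_\sigma=\Phi_\sigma(0)+p_\sigma\Psi_\sigma$, where $\Psi_\sigma$ is 1-Lipschitz and vanishes at zero. The constant terms contribute negligibly to (6). On $[0,1]$, a Bernstein polynomial approximates $\Psi_\sigma$ within $\delta/d$, with degree and coefficients bounded in terms of $d$ and $\delta$.

By the second property, this polynomial contributes negligibly. By the first, the approximation error on generic lines contributes at most $2p_\sigma\delta/d$, since $\mathbb E(\nu_\sigma+1)\le2$. The non-generic lines form a negligible fraction, and all terms on them are bounded by a constant times a fixed power of $Q$.

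Thus (6) is at most $2\delta/d$ plus a negligible amount. After all $d$ directions have been treated, the family is $[0,1]$-valued, and Step 1 gives (5). □

### A.6 Proof of Lemma 5

Put $a_u(\ell)=(\langle u,\psi_\ell\rangle^2-c)_+/(1-c)$. Distinct lines satisfy $0\le\langle\psi_\ell,\psi_{\ell'}\rangle\le c$. So the Gram matrix of any $r\ge1$ lines has norm at most $1+(r-1)c$, and this bounds the sum of $\langle u,\psi_\ell\rangle^2$ over them. Applying this to the lines with $a_u(\ell)>0$ gives $\sum_\ell a_u(\ell)\le1$.

On a fixed line we have $\phi(x)=\sqrt c\,\psi_\ell+\sqrt{1-c}\,\xi_x$, where the vectors $\xi_x$ for $x\in\ell$ are orthonormal. All but $9/\delta^2$ of its points satisfy $|\langle u,\xi_x\rangle|\le\delta/3$. For these points,
$$\langle u,\phi(x)\rangle^2\le c\langle u,\psi_\ell\rangle^2+\delta\le c^2+c(1-c)a_u(\ell)+\delta .$$
Hence the set $B$ of points violating the inequality of the lemma meets each line in at most $9/\delta^2$ points.

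Two points with no common line have inner product in $[0,c^2]$. The Gram matrix of $B$ therefore has row sums at most $9d/\delta^2+c^2|B|$. It follows that
$$(c^2+\delta)|B|\le\sum_{x\in B}\langle u,\phi(x)\rangle^2\le9d/\delta^2+c^2|B|,$$
and so $|B|\le9d/\delta^3$. □

### A.7 Proof of Theorem 2 and the Corollaries

**Theorem 2.** Write $c=p/(p+p')$ with positive integers $p,p'$. Let $e_*$ and the $e_\omega$ be normalized indicators of disjoint sets, of size $p$ for $e_*$ and $p'$ for each $e_\omega$. Then $(p+p')^{d/2}\phi(x)$ is a 0/1 vector of polynomial length. Take $X$ from Lemma 4, and let $M$ have one such row for each member of $X$.

In the Yes case, the vectors $\psi_\ell$ of the covering lines give $c_k\ge c$.

In the No case, let $|U|\le\beta k$ and put $a=\max_{u\in U}a_u$. Then $a\le1$ and $\sum_\ell a(\ell)\le\beta k$. By the frequency condition, the exceptional points of Lemma 5, over all $u\in U$, form at most a $9\delta$ fraction of $X$. Hence
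$$\operatorname{val}(U)\le c^2+c(1-c)(1-e^{-\beta}+\delta)+10\delta\le c-e^{-\beta}c(1-c)+11\delta .$$
Rescale $\delta$ and apply Lemma 1. □

**Corollary 2.** The normalized ONMF error is at most $1-c$ in the Yes case. In the No case it is at least $(1-c)(1+ce^{-\beta})-\delta$. Take $c$ close to $1$, and then $\delta$ small.

For $k$-means, use the points $\phi(x)$ for $x\in X$. In the Yes case, the centers $\sqrt c\,\psi_\ell$ have average cost at most $1-c$. Any cluster of these points, with mean $\bar\phi$, has average cost
$$1-\|\bar\phi\|^2\ \ge\ 1-\mathbb E\big\langle\phi(x),\bar\phi/\|\bar\phi\|\big\rangle_+^2 .$$
So the $k$-means cost is at least the ONMF error, and the same gap holds. □

**Corollary 1.** The three lower bounds follow from Theorem 2 with $c=1/2$, $c\to1$ and $c\to0$, respectively. The upper bounds in parts 1 and 3 follow from Theorem 1, using $c(1-c)\le1/4$ for part 1.

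For part 2 we use [4, Theorem 3]: for nonnegative $M$, a $k$-component factorization with error at most $C_1\mathcal E_k$ can be computed in polynomial time, where $C_1$ is absolute. Add to its directions $K$ clusters sampled as in Appendix A.4. Serve each row by the first sampled cluster that contains it, or by the initial solution if there is none. By Lemma 2, the expected error is at most
$$\left(1+1/t+C_1e^{-K/k}\right)\mathcal E_k .$$
Taking $t=\lceil4/\epsilon\rceil$ and $K=\lceil k\ln(4C_1/\epsilon)\rceil$ makes this at most $(1+\epsilon/2)\mathcal E_k$. Markov's inequality and $O(1/\epsilon)$ repetitions finish the proof. □

## B Auxiliary Technical Results

The first lemma is Feige's construction [11], in the form we need.

**Lemma 6.** *For every $\delta\in(0,1)$ there is a constant $D$ for which the following is NP-hard. Given a set $\mathcal S$, a list $\mathcal T$ of subsets of size at most $D$, and an integer $\kappa\le|\mathcal S|$, distinguish:*

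- *(Yes) Some $\kappa$ elements of $\mathcal S$ hit every $T\in\mathcal T$.*
- *(No) For every $b\in[0,1]^{\mathcal S}$,*
$$\mathbb E_T\prod_{\sigma\in T}(1-b_\sigma)\ge\exp\Big(-\frac1\kappa\sum_\sigma b_\sigma\Big)-\delta .$$

*Proof.* We use the PCP theorem with parallel repetition [12], in the regular form of [11]. For every $\zeta>0$, it is NP-hard to distinguish satisfiable projection games from those of value at most $\zeta$. The games lie on biregular bipartite graphs $(U,V)$, with alphabets $\Sigma_U,\Sigma_V$ depending only on $\zeta$.

Let $\mathcal S=U\times\Sigma_U$ and $\kappa=|U|$. Choose a uniform $v\in V$, independent uniform edges $(u_1,v),\dots,(u_q,v)$ with projections $\pi_1,\dots,\pi_q$, and a uniform map $h:\Sigma_V\to[q]$. Each outcome contributes the set
$$T=\{(u_j,a):j\in[q],\ h(\pi_j(a))=j\}.$$
Its size is at most $D=q|\Sigma_U|$. A satisfying assignment hits $T$ at the index $j$ to which $h$ maps the label of $v$.

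In the No case, first consider a subset of $\mathcal S$ of size $\gamma\kappa$, viewed as lists $A_u\subseteq\Sigma_U$. We may assume $\gamma\le\Gamma=\ln(1/\delta)$, since the claim is otherwise trivial. Some $|A_{u_j}|$ exceeds $B$ with probability at most $q\Gamma/B$.

For $j\ne j'$, the probability that both lists have size at most $B$ and their projections intersect is at most $B^2\zeta$. To see this, label each $u$ randomly from its list, and label each $v$ by projecting a random list entry of a random neighbor. The expected value of this assignment is at least that probability divided by $B^2$.

When the projected lists are disjoint, the probability over $h$ that $T$ is missed is at least $(1-1/q)^{\sum_j|A_{u_j}|}$. Each $u_j$ is uniform, so by Jensen's inequality $T$ is missed with probability at least
$$(1-1/q)^{q\gamma}-q\Gamma/B-q^2B^2\zeta .$$
Choosing $q$, then $B$, then $\zeta$ makes this at least $e^{-\gamma}-\delta$. For fractional $b$, include each $\sigma$ independently with probability $b_\sigma$ and apply Jensen's inequality again. □

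The last lemma concerns the labels of Appendix A.5. Call a line *generic* if its $d-1$ fixed coordinates are nonzero and their inverses are linearly independent over $\mathbb F_Q$.

**Lemma 7.** *Let $\ell$ be a uniform line of direction $j$.*

*(a) Each nonzero label occurs on exactly $(N-1)^{d-2}N/Q$ lines of direction $j$. Thus $\mathbb E\nu_\sigma=(1-1/N)^{d-2}$ for $\sigma\neq0$.*

*(b) The line $\ell$ is generic with probability at least $1-dQ^d/N$. For a generic $\ell$ and a uniform $x\in\ell$, the labels $\lambda(\ell_i(x))$, $i\ne j$, are independent and uniform in $\mathbb F_Q$.*

*(c) Suppose $|G_i|\le1$ and $G_i(\ell)$ does not depend on the $i$th coordinate of $\ell$, for each $i\ne j$. Then*
$$\Big|\mathbb E\,(\nu_\sigma-1)\prod_{i\ne j}G_i\Big|\le Q\,(d/N)^{2^{1-d}} .$$

*Proof.* (a) The first $d-2$ fixed coordinates must be nonzero. The label is then a surjective $\mathbb F_Q$-linear function of the last one.

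(b) Reveal the fixed coordinates in order. Each has at most $Q^d$ forbidden values. With $P=\prod_{i\ne j}x_i$, we have $\lambda(\ell_i(x))=\operatorname{Tr}(x_jP/x_i)$. The trace form is nondegenerate, so on a generic line these are linearly independent functionals of $x_j$.

(c) Write $\nu_\sigma-1=\sum_{\chi\ne1}\chi(\lambda-\sigma)$, summing over additive characters of $\mathbb F_Q$. These are real, since the characteristic is two. As in [13], apply Cauchy–Schwarz once in each of the $d-1$ fixed coordinates. This removes the functions $G_i$ and gives
$$\Big|\mathbb E\,\chi(\lambda)\prod_{i\ne j}G_i\Big|^{2^{d-1}}\le\mathbb E_{x,x'}\,\chi\Big(\operatorname{Tr}\prod_{i\ne j}(x_i+x_i')\Big).$$
Averaging over the last factor gives zero unless one of the other $d-2$ factors vanishes. So the right side is at most $d/N$. Summing over $\chi$ completes the proof. □
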